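# Subquadratic Computation of Blackwell Optimal Policies using Local Reward Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Blackwell Optimal (BO) policy of a Markov Decision Problem (MDP) is optimal for every discount factor close enough to 1. Finding one means breaking extremely fine ties. Even in a deterministic MDP (DMDP) with $n$ states and rewards in $\{0,1\}$, two value functions can agree to order roughly $\sqrt n$ at $\gamma=1$. Tabulating all values to that order takes about $n^2$ bits. For DMDPs with $m$ state-action pairs, the symbolic algorithm of Mukherjee and Kalyanakrishnan uses $O(n^3m)$ arithmetic operations.

We show that almost none of this table needs to be computed. For any DMDP with integer rewards, we find all BO actions in $\tilde O(m\sqrt n)$ *bit* operations, where $\tilde O$ hides factors polynomial in $\log m$ and the bit-size of a reward. The time drops to $\tilde O(m)$ when the gain-optimal cycles are disjoint. For every DMDP, we also verify Blackwell optimality and carry out an exact symbolic policy improvement step in $\tilde O(m)$ bit operations. The results rest on one structural fact: ties of order $k$ are exact throughout any region of radius about $k^2$.

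## 1 Introduction

MDPs are the standard model of an agent that acts repeatedly and collects rewards. In a deterministic MDP, each action leads to a single next state. A DMDP is thus a directed multigraph $G=(S,E)$ with $n$ states and $m$ edges, one per state-action pair. Each edge $e$ has a reward $r(e)$. A policy $\pi$ selects one outgoing edge at each state, and so determines a path $e_0,e_1,\dots$ from every state $u$.

Under the **discounted reward** criterion, the value of $u$ is
$$V^\pi_\gamma(u)=\sum_{i\ge0}\gamma^i r(e_i),\qquad \gamma\in[0,1).$$
Under the **average reward** criterion, it is the *gain*: the mean reward of the cycle that the path eventually repeats.

Blackwell [6] proved that some policy is discount-optimal for all $\gamma$ sufficiently close to 1. Such a policy also maximises the gain, and it spares the user the choice of a discount factor. Mukherjee and Kalyanakrishnan [19] compute BO policies by treating $\gamma$ as a symbol and ordering rational functions near 1, which adds a polynomial overhead to each comparison. By contrast, an optimal mean cycle can be found in near-linear time [10]. This paper asks how much of that overhead is necessary.

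Throughout, rewards are integers of absolute value at most $W\ge1$. We let $B=2^b$ be the least power of two with $B\ge100mW$. The notation $\tilde O$ hides factors polynomial in $b$. *Time* means the expected number of bit operations on a random-access machine. Our algorithms are always correct, and use randomness only inside a shortest-path subroutine.

### 1.1 Contributions

- We compute all BO actions of any DMDP in time $\tilde O(m\sqrt n)$ (Theorem 15). To our knowledge, this is the first bound that is subquadratic in the size of the DMDP.

- Given any policy of any DMDP, we find all its improving actions under the Blackwell criterion in time $\tilde O(m)$ (Theorem 12). In particular, Blackwell optimality can be verified in near-linear time.

- We compute all BO actions in time $\tilde O(m)$ when the gain-optimal cycles are pairwise disjoint (Theorem 13). This class includes DMDPs with a unique optimal cycle and goal-reaching tasks with positive step costs.

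- We compare two rational functions of degree $n$ with $O(b)$-bit integer coefficients near 1 in time $\tilde O(n)$ (Theorem 4). The procedure in [19] takes $O(n^2)$ arithmetic operations.

Section 2 gives background and explains the difficulty. Section 3 reviews earlier work. Section 4 develops the method, and Section 5 derives the algorithms. Section 6 discusses what remains open.

## 2 Blackwell Optimality

We regard $V^\pi(u)$ as a rational function of $\gamma$. For a rational function $f$, write $f\succ0$ if $f$ is positive on some interval $(\sigma,1)$. This is the $\mu$-ordering of [19]. Write $\operatorname{ord}f$ for the order of vanishing of $f$ at 1. It is negative at a pole, and $\operatorname{ord}0=\infty$.

### 2.1 Gaps and Tight Graphs

**Definition 1.** The *gap* of an edge $e=(u,v)$ under a policy $\pi$ is
$$\Delta^\pi(e)=V^\pi(u)-r(e)-\gamma V^\pi(v).$$
The *tight graph* $G^\pi_k$ consists of all states and of the edges with $\operatorname{ord}\Delta^\pi(e)\ge k$.

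The edges of $\pi$ have gap zero, so they lie in every $G_k^\pi$. An edge is *improving* if its gap is $\prec0$. By the Bellman equations, $\pi$ is BO if and only if it has no improving edge. All BO policies have the same values, gaps and tight graphs, which we denote by $V^\star$, $\Delta^\star$ and $G^\star_k$. The edges with $\Delta^\star(e)=0$ are the *BO actions*. A policy is BO exactly when it uses only these.

Call an integer polynomial *small* if its degree and the sum of the absolute values of its coefficients are both at most $B$. If $P=\sum_i c_i(1-\gamma)^i$ is small, then
$$c_i\in\mathbb Z,\qquad |c_i|\le B^{i+1}.\tag{1}$$

Borwein, Erdélyi and Kós [8] proved that a polynomial $\sum_{j\le d}a_j\gamma^j$ with $|a_j|\le1$ and $a_0\ne0$ has $O\big(\sqrt{d(1-\log|a_0|)}\big)$ zeros at 1. Dividing a small polynomial by $B$ and by a power of $\gamma$ gives the following.

**Lemma 1** ([8]). *There is an absolute constant $C_0$ such that every non-zero small polynomial of degree at most $d$ has order at most $C_0\sqrt{db}$.*

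The next lemma is essentially in [13, 20].

**Lemma 2.** *Every gap has the form $P/\big((1-\gamma^a)(1-\gamma^{a'})\big)$, where $1\le a,a'\le n$ and $P$ is small of degree at most $2n$. Hence a non-zero gap has order less than $k_{\max}=C_0\sqrt{2nb}$.*

*Proof.* Let $a$ and $a'$ be the lengths of the cycles that $\pi$ reaches from $u$ and $v$. Both $(1-\gamma^a)V^\pi(u)$ and $(1-\gamma^{a'})(r(e)+\gamma V^\pi(v))$ are integer polynomials of degree at most $n$, with coefficients bounded by $2W$. So $P$ has degree at most $2n$ and coefficients bounded by $8W$. Apply Lemma 1. ∎

It therefore suffices to compute $G_k^\star$ for some $k\ge k_{\max}$. A tight graph can be read off from values at a single discount factor. For an integer $h\ge10$, put
$$\delta=B^{-10h},\qquad \hat\gamma=1-\delta,\qquad\theta=\delta^{h-1/2}.\tag{2}$$
We treat two cases together.

- *Evaluation:* $\pi$ is a given policy, and $H$ is the graph of its edges.
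- *Optimisation:* $\pi$ is an unknown BO policy, and $H$ is a subgraph of $G$ containing its edges.

**Lemma 3.** *In either case, let $\hat V$ be the optimal value of $H$ at discount factor $\hat\gamma$. For an edge $e=(u,v)$ of $G$, let $\hat\Delta(e)=\hat V(u)-r(e)-\hat\gamma\hat V(v)$. If $e\in G_h^\pi$, then $|\hat\Delta(e)|\le\theta/4$. Otherwise $|\hat\Delta(e)|\ge2\theta$, and $\hat\Delta(e)$ has the sign of $\Delta^\pi(e)$ in the $\mu$-ordering.*

*Proof.* Let $\Delta$ be a non-zero gap of order $j$. Its numerator in Lemma 2 starts with the term $c_{j+2}(1-\gamma)^{j+2}$. Its denominator at $\hat\gamma$ lies in $[\delta^2,n^2\delta^2]$. By (1), $|\Delta(\hat\gamma)|\le2B^3(B\delta)^j$. This is at most $\delta^{h-1/4}$ if $j\ge h$, and at most $\delta^{h+3/4}$ if $j>h$.

If $j\le h$, the later terms of the numerator total at most $2B^{j+4}\delta^{j+3}\le\delta^{j+2}/2$ in absolute value. Then $\Delta(\hat\gamma)$ has the sign of $c_{j+2}$, and $|\Delta(\hat\gamma)|\ge\delta^j/(2n^2)$. For $j<h$ this is at least $\delta^{h-3/4}$. This settles the evaluation case.

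In the optimisation case, these estimates show that every gap is at least $-\delta^{h+3/4}$ at $\hat\gamma$. Hence $0\le\hat V-V^\pi_{\hat\gamma}\le\delta^{h-1/4}$. So $\hat\Delta(e)$ is within $\delta^{h-1/4}$ of the value of $\Delta^\pi(e)$ at $\hat\gamma$, and the claim follows. ∎

### 2.2 Challenges in Computing BO Policies

**Example 1.** Suppose two paths from a state to a zero-reward sink have rewards $(1,0,0,1)$ and $(0,1,1,0)$. Their values differ by $(1-\gamma)^2(1+\gamma)$, so they tie in both gain and bias. Any polynomial with coefficients in $\{-1,0,1\}$ arises from two paths in this way. Such polynomials of degree $n$ can have order $\Omega(\sqrt{n/\log n})$ [7].

Ties of order about $\sqrt n$ therefore occur. Detecting them through Lemma 3 takes about $n$ bits of each value, and so does listing the Laurent coefficients. At this precision, a discounted solver that uses $O(mn)$ arithmetic operations costs about $mn^2$ bit operations. Even a solver with $O(m)$ arithmetic operations would cost about $mn$. To do better, we must avoid writing down most of the values.

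### 2.3 Key Idea

We compute tight graphs in rounds, doubling $k$ each time. The round that starts from $G^\pi_k$ needs numbers of about $k^2$ bits.

Lemma 1 is usually applied to the whole DMDP. We apply it to small regions of the tight graph. Within a region of radius about $k^2$, equations that hold to order $k$ turn out to have an exact common solution. Using this solution to shape the rewards makes every reward inside the region zero.

Any graph can be cut into regions of this radius by removing about $m/k^2$ edges. Only those edges keep a non-zero reward. Thus the numbers become longer exactly as fast as they become fewer, and the shaped DMDP has $\tilde O(m)$ bits in every round.

## 3 Literature Review

Miller and Veinott [18] compute BO policies by policy iteration on Laurent expansions. Veinott [24] introduced the intermediate criteria of $N$-discount optimality. Hordijk, Dekker and Kallenberg [15] run the simplex method over rational functions. O'Sullivan and Veinott [23] solve a linear number of linear programs in sequence.

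For DMDPs, Karp's algorithm [16] finds an optimal mean cycle in $O(mn)$ arithmetic operations. Madani, Thorup and Zwick [17] obtain the same bound with discounting. Mukherjee and Kalyanakrishnan [19] run the latter algorithm symbolically and find a BO policy in $O(n^3m)$ operations, for arbitrary real rewards. For integer rewards, an optimal mean cycle can be found in $O(m\sqrt n\log(nW))$ operations [22]. Following Bernstein, Nanongkai and Wulff-Nilsen [5], this has been reduced to near-linear time [10]. These faster algorithms address the gain alone.

Grand-Clément and Petrik [14] reduce Blackwell optimality to discounted optimality at an explicit threshold. Mukherjee and Kalyanakrishnan [20], Gaubert et al. [13] and Allamigeon et al. [2] sharpen the threshold for deterministic models. The use of multiplicity bounds such as Lemma 1 comes from this line of work. Zhong and Ye [25] show that Howard's policy iteration can take superpolynomially many iterations on DMDPs with small rewards.

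We also borrow several standard tools: potential-based reward shaping [21], ball growing [4], bit scaling [11], modular Taylor shifts [1, 12], and Fourier evaluation at unequally spaced points [3]. The new ingredients are the local exactness of ties (Lemma 5), the way Theorem 4 shares work between primes, and the resulting algorithms.

## 4 Method of Local Shaping

We use the fact that arithmetic, logarithms, exponentials and Chinese remaindering take near-linear time in the length of the numbers [9].

### 4.1 Ordering in near-linear time

**Theorem 4.** *Let $P=\sum_i c_i(1-\gamma)^i$ be a small polynomial of degree $d$, given by its ordinary coefficients, and let $k\le B^{O(1)}$. Then $c_0,\dots,c_{k-1}$ can be computed in time $\tilde O(d+k^2)$. In particular, the sign of $P$ in the $\mu$-ordering can be found in time $\tilde O(d+1)$.*

*Proof.* Write $P=\sum_j a_j\gamma^j$. Take the first $kb+2$ primes larger than $k$. Each is $\tilde O(k)$, and by (1) it suffices to find the $c_i$ modulo each of them.

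Modulo such a prime $p$, the polynomial $\gamma^p-1\equiv(\gamma-1)^p$ is divisible by $(1-\gamma)^k$. Hence, for $i<k$,
$$c_i\equiv(-1)^i\sum_{0\le\rho<p}s_{p,\rho}\binom{\rho}{i}\pmod p,\qquad s_{p,\rho}=\sum_{j\equiv\rho\ (\mathrm{mod}\ p)}a_j .$$
Since $\binom\rho i=\rho!/(i!\,(\rho-i)!)$, these residues follow from the $s_{p,\rho}$ by one convolution modulo $p$, in time $\tilde O(k)$.

It remains to find the $s_{p,\rho}$ without reading $P$ once per prime. Write $\mathbf e(x)=\exp(2\pi\mathrm ix)$. For each $p$, the integers $s_{p,\rho}$ are the inverse discrete Fourier transform of the values $P(\mathbf e(a/p))$, $0\le a<p$. They can be recovered in time $\tilde O(p)$ from these values to within $1/10$. So we must evaluate $P$ at $\tilde O(k^2)$ points of the unit circle, at low precision.

We do this as in [3]. Let $N$ be the least power of two with $N\ge8(d+1)$. Write each point as $\mathbf e((l+\xi)/N)$, with $l\in\mathbb Z$ and $|\xi|\le1/2$. Then
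$$P\Big(\mathbf e\Big(\frac{l+\xi}N\Big)\Big)=\sum_{\nu\ge0}\frac{(2\pi\mathrm i\xi)^\nu}{\nu!}\sum_j a_j\Big(\frac jN\Big)^{\nu}\mathbf e\Big(\frac{jl}N\Big).$$
As $|2\pi\xi j/N|<1/2$, it is enough to keep $O(b)$ values of $\nu$ and $O(b)$ bits of precision. For each $\nu$, one fast Fourier transform gives the inner sums for all $l$. Each point then costs $\tilde O(1)$.

For the last claim, take $k=\lfloor C_0\sqrt{db}\rfloor+1$ and return the sign of the first non-zero $c_i$. If there is none, then $P=0$ by Lemma 1. ∎

To compare two rational functions, form the numerator and denominator of their difference by fast multiplication. Then apply the theorem to each, with $B$ enlarged polynomially.

### 4.2 Local ties are exact

**Lemma 5.** *Let $K\subseteq S$ be spanned by a rooted tree of depth at most $R$ in $G_k^\pi$, with edge directions ignored. Suppose $R\ge1$ and $k>C_0\sqrt{6Rb}$. Then there are rational functions $U(u)$, $u\in K$, such that*
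$$U(u)=r(e)+\gamma U(v)\tag{3}$$
*for every edge $e=(u,v)$ of $G^\pi_k$ with both ends in $K$.*

*Proof.* Give the root an unknown value $X$, and impose (3) on the tree edges. Passing from a parent to a child applies either $x\mapsto r(e)+\gamma x$ or its inverse. Thus
$$U(u)=A_u+\gamma^{\ell(u)}X,$$
where $|\ell(u)|\le R$ and $A_u$ is an integer Laurent polynomial with exponents in $[-R,R]$. The absolute values of its coefficients sum to at most $(n-1)W$.

For an arbitrary edge $e=(u,v)$ of $G^\pi_k$ inside $K$, equation (3) reads $p_eX=q_e$, where
$$p_e=\gamma^{\ell(u)}-\gamma^{\ell(v)+1},\qquad q_e=r(e)+\gamma A_v-A_u .$$

Let $X_0$ be the value of $V^\pi$ at the root. With $X=X_0$, each difference $V^\pi(u)-U(u)$ is a sum of gaps of tree edges, multiplied by signed powers of $\gamma$. It therefore has order at least $k$. Since $\Delta^\pi(e)$ also has order at least $k$,
$$\operatorname{ord}(p_eX_0-q_e)\ge k\quad\text{for every such }e.\tag{4}$$

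Now consider the expressions $q_e$ and $p_fq_e-p_eq_f$, for edges $e,f$ inside $K$. Up to a power of $\gamma$, each is a small polynomial of degree at most $6R$. By Lemma 1, each is zero if its order is at least $k$.

If every $p_e$ is zero, then (4) gives $q_e=0$ for all $e$, and we take $X=0$. Otherwise fix $f$ with $p_f\ne0$. By (4),
$$p_fq_e-p_eq_f=p_e(p_fX_0-q_f)-p_f(p_eX_0-q_e)$$
has order at least $k$, so it is zero. Hence $X=q_f/p_f$ satisfies all the equations. ∎

The construction of $U$ uses only the graph $G_k^\pi$. It does not require $\pi$ or its values.

Given a partition of a graph into *clusters*, call an edge *inner* if its ends lie in the same cluster, and *crossing* otherwise. The ends of crossing edges are *boundary states*.

**Lemma 6.** *For $0<\eta\le1$, any subgraph of $G$ can be partitioned in time $\tilde O(m)$ into clusters with spanning trees of depth $O(b/\eta)$, ignoring directions, so that there are at most $2\eta n$ boundary states and $2\eta m$ crossing edges.*

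*Proof.* Give state $u$ the weight $w(u)=1/n+\deg(u)/(2m)$. The total weight is at most 2. Choose an unclustered state, and let $K_i$ be the ball of radius $i$ around it in the unclustered part of the graph. Take the least $i\ge1$ with $w(K_{i+1})\le(1+\eta)w(K_{i-1})$. Make $K_i$ a cluster, and repeat.

Until the search stops, the weight grows by a factor $1+\eta$ every two steps. So $i=O(b/\eta)$. The search takes time $\tilde O(m\,w(K_i))$.

Every edge between $K_i$ and a later cluster has both ends in $K_{i+1}\setminus K_{i-1}$. That set has weight at most $\eta\,w(K_i)$. The boundary states therefore have total weight at most $2\eta$, which gives both bounds. ∎

Let $k_0=C_1b$ for a sufficiently large integer constant $C_1$. For $k\ge k_0$, we apply Lemma 6 to $G_k^\pi$ with $\eta=(k_0/k)^2$. Every cluster then satisfies the hypothesis of Lemma 5. There are $\tilde O(n/k^2)$ boundary states and $\tilde O(m/k^2)$ crossing edges.

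Define $U$ on each cluster by Lemma 5, and define the *shaped rewards* on $G^\pi_k$ by
$$r'(e)=r(e)+\gamma U(v)-U(u).$$
Shaping subtracts $U(u)$ from the value of every path from $u$, so it preserves all gaps. By (3), **every inner edge has shaped reward zero.**

### 4.3 Complexity

Fix $k_0\le k<k_{\max}$, put $h=2k$, and define $\delta,\hat\gamma,\theta$ by (2). A *long number* is a fixed-point number with $Q=C_2h\log_2(1/\delta)=\tilde O(k^2)$ bits on each side of the binary point. One operation on long numbers takes time $\tilde O(k^2)$.

All values formed below have magnitude at most $\delta^{-O(1)}$, and all divisors have magnitude at least $\delta/2$. Powers $\hat\gamma^i$ with $|i|=O(n)$ lie in $[1/2,2]$. Changing the rewards by at most $\xi$ changes values by at most $\xi/\delta$. The accumulated rounding error is thus $\delta^{-O(1)}2^{-Q}$. For a large enough constant $C_2$, this is below $\delta^h$, well within the margins of Lemma 3. We suppress it from now on.

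**Lemma 7.** *The shaped rewards of all crossing edges, evaluated at $\hat\gamma$, can be computed as long numbers in time $\tilde O(m)$.*

*Proof.* Only clusters with a boundary state matter. In each, compute the integers $\ell(u)$ and find an edge $f$ with $p_f\ne0$, if there is one. Mark the root, the boundary states and the ends of $f$.

Cut the union of the tree paths from roots to marked states at all marked and branching states. This gives $\tilde O(n/k^2)$ segments of total length at most $n$.

A segment of length $L$ acts on $U$ by a map $x\mapsto A+\gamma^jx$. Here $|j|\le L$, and $\gamma^LA$ is a small polynomial of degree at most $2L$. One walk along the segment finds its coefficients. By (1), its first $O(k)$ Taylor coefficients at 1 give its value at $\hat\gamma$ to within $2^{-Q}$. Theorem 4 computes these in time $\tilde O(L+k^2)$. The total over all segments is $\tilde O(n)$.

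Composing the maps from each root downwards gives $A_u(\hat\gamma)$ at the marked states. From these we obtain $X(\hat\gamma)$, then $U$ at the boundary states, and then the shaped rewards. This takes $\tilde O(m/k^2)$ long operations. ∎

Since inner rewards vanish, a value is merely multiplied by $\hat\gamma$ along an inner edge. We therefore keep values in *implicit form*. This is a pair representing $\hat\gamma^iz$, made up of an integer $0\le i\le4n$ and a pointer to a stored long number $z$.

**Lemma 8.** *Long numbers can be stored, one at a time, in time $\tilde O(k^2)$ each, so that any two implicit values can be compared in time $\tilde O(1)$.*

*Proof.* Record whether $z$ is zero, positive or negative. Round a non-zero $z$ to $\pm\hat\gamma^L$, where $L$ is a multiple of $2^{-Q}$. Write $L=4nJ+I+F$, with $J$ and $I$ integers, $0\le I<4n$ and $0\le F<1$. Insert $J$ and $J+1$ into one balanced search tree, and $F$ into another. Merge duplicates, and maintain subtree sizes so that the rank of a node is available in time $\tilde O(1)$.

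The exponent $L+i$ has the corresponding triple $(J\text{ or }J+1,\ (I+i)\bmod4n,\ F)$. Two exponents are compared by comparing their triples lexicographically, using ranks for the first and last entries. ∎

### 4.4 Application

We need one numerical subroutine. In a *timed* DMDP, each edge has a reward $c_e$ and an integer duration $\tau_e\in[1,n]$. Its optimal value is the unique solution of
$$x(u)=\max_{e=(u,v)}\big(c_e+\hat\gamma^{\tau_e}x(v)\big).$$

**Lemma 9.** *Let $10\le h\le B^{O(1)}$, with $\delta$ and $\hat\gamma$ as in (2). Consider a timed DMDP with at most $n$ states, $M\le B^{O(1)}$ edges and rewards of magnitude at most $\delta^{-O(1)}$. For any constant $C$, its optimal value can be computed to within $\delta^{Ch}$ in time $\tilde O(Mh^2)$.*

*Proof.* See Appendix A. ∎

Algorithm 1 combines the pieces. In the evaluation case, $H$ is always the graph of $\pi$. In the optimisation case, $H$ is $G$ in line 1, and is the current tight graph afterwards.

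> **Algorithm 1: Shape-and-Prune**, with initial order $k_1\ge k_0$
>
> 1. Set $h=k=k_1$. Solve $H$ by Lemma 9, and obtain $G^\pi_k$ by Lemma 3.
> 2. While $k<k_{\max}$, repeat lines 3–5.
> 3. Set $h=2k$. Cluster $G^\pi_k$ and compute the shaped rewards at $\hat\gamma$.
> 4. Compute the optimal value $Z$ of $H$ under the shaped rewards, in implicit form.
> 5. Delete the edges whose gap under $Z$ is not negligible, recording its sign. Set $k=h$.

**Theorem 10.** *Suppose line 4 stores $\tilde O(m/k^2)$ long numbers and uses exponents at most $2n$. Then Algorithm 1 determines the sign of $\Delta^\pi(e)$ for every edge $e$. Apart from line 4, it takes time $\tilde O(mk_1^2)$.*

*Proof.* Line 1 takes time $\tilde O(mk_1^2)$ and gives the signs for the edges outside $G^\pi_{k_1}$. There are $O(b)$ rounds. In each, line 3 takes time $\tilde O(m)$ by Lemmas 6 and 7.

Since $Z=\hat V-U(\hat\gamma)$, the gap of $e$ under $Z$ and $r'$ is the number $\hat\Delta(e)$ of Lemma 3. For a crossing edge, line 5 computes this number explicitly and compares it with $\pm\theta$.

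For an inner edge, $\hat\Delta(e)=\hat\gamma^iz-\hat\gamma^jz'$ for stored numbers $z$ and $z'$. Store $z+\theta$ and $z-\theta$ along with each $z$. Declare the gap positive if $\hat\gamma^i(z-\theta)>\hat\gamma^jz'$, and negative if $\hat\gamma^i(z+\theta)<\hat\gamma^jz'$. Otherwise keep the edge. This tests $\hat\Delta(e)$ against a threshold in $[\theta/2,\theta]$, in time $\tilde O(1)$.

Line 5 thus takes time $\tilde O(m)$. By Lemma 3, it keeps exactly $G_h^\pi$ and records correct signs. By Lemma 2, the edges that remain at the end have gap zero. ∎

## 5 Fast Planning with Blackwell Optimality

It remains to implement line 4. We give two implementations, and derive three results from them.

### 5.1 Policy Improvement

**Lemma 11.** *If the simple cycles of $H$ are pairwise vertex-disjoint, then line 4 can be carried out in time $\tilde O(m)$, within the limits of Theorem 10.*

*Proof.* To *update* a state $u$, set $Z(u)$ to the largest of $r'(e)+\hat\gamma Z(v)$ over its edges $e=(u,v)$ in $H$. For an inner edge, the candidate is obtained by incrementing an exponent. For a crossing edge, we compute and store a new long number. Candidates are compared by Lemma 8.

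Each strongly connected component of $H$ is a single state without a loop, or a simple cycle. Process the components in reverse topological order. A single state needs one update.

For a cycle $u_0\to u_1\to\dots\to u_{a-1}\to u_0$, first set $Z(u_0)$ to the value of following the cycle forever. This is zero if the cycle has no crossing edge. Otherwise it costs $\tilde O(1)$ long operations per crossing edge. Next update $u_{a-1},\dots,u_0$ in order. Now $Z(u_0)$ is correct, because an optimal policy either stays on the cycle forever or leaves before returning to $u_0$. A second pass over $u_{a-1},\dots,u_1$ gives the other values.

Each state is updated at most twice. So exponents are at most $2n$, and each crossing edge causes $O(1)$ numbers to be stored. ∎

**Theorem 12.** *For any DMDP and any policy $\pi$, the signs of all gaps $\Delta^\pi(e)$ can be computed in time $\tilde O(m)$. In particular, within this time we can list all improving actions and decide whether $\pi$ is BO.*

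*Proof.* The cycles of a policy are disjoint. Apply Theorem 10 and Lemma 11 in the evaluation case, with $k_1=k_0$. ∎

Consequently, any policy iteration rule that depends only on the set of improving actions needs just $\tilde O(m)$ time per iteration to obtain that set under the Blackwell criterion. The theorem also verifies a pair of BO strategies in a turn-based deterministic game. There, the gaps must be $\succeq0$ at the maximiser's states and $\preceq0$ at the minimiser's.

### 5.2 Disjoint Optimal Cycles

Call a simple cycle *gain-optimal* if its mean reward equals the optimal gain of its states.

**Theorem 13.** *If the gain-optimal cycles of a DMDP are pairwise vertex-disjoint, then all its BO actions can be computed in time $\tilde O(m)$.*

*Proof.* Let $e_0,\dots,e_{a-1}$ be a simple cycle of $G_k^\star$ starting at $u$, where $k\ge1$. The difference between $V^\star(u)$ and the value of following this cycle forever is
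$$\frac{\sum_{i<a}\gamma^i\Delta^\star(e_i)}{1-\gamma^a}.$$
This stays bounded as $\gamma\to1$, so the cycle is gain-optimal. Hence the cycles of $G_k^\star$ are disjoint. Apply Theorem 10 and Lemma 11 in the optimisation case, with $k_1=k_0$. ∎

The theorem places no restriction on the other cycles, or on ties between transient paths. It covers all the instances of Example 1.

### 5.3 General DMDPs

In general, the tight graph has many overlapping cycles. We compress it to a timed DMDP on its boundary states.

Let $H=G_k^\star$. Say that a state *can stay* if an infinite path of inner edges starts there.

**Lemma 14.** *For every state $u$, the value $Z(u)$ is the largest of the following options:*

1. *$r'(e)+\hat\gamma Z(v)$, for each crossing edge $e=(u,v)$;*
2. *$0$, if $u$ can stay;*
3. *$\hat\gamma^dZ(v)$, for each boundary state $v\ne u$ reachable from $u$ by inner edges, where $d$ is the length of a shortest inner path from $u$ to $v$;*
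4. *the same with a longest inner path, if $u$ cannot stay.*

*Proof.* If $u$ cannot stay, it reaches no cycle along inner edges, so the longest paths exist. Every option is the value of a path from $u$, and so is at most $Z(u)$.

Conversely, follow an optimal policy from $u$. If its first edge is crossing, option 1 attains $Z(u)$. If it never takes a crossing edge, option 2 does. Otherwise it first takes one from a boundary state $v\ne u$, after $j$ steps, and $Z(u)=\hat\gamma^jZ(v)$.

If $Z(v)\ge0$, a shortest inner path to $v$ is at least as good. If $Z(v)<0$, then $Z(u)<0$, so $u$ cannot stay. A longest inner path to $v$ is then at least as good. ∎

**Theorem 15.** *All BO actions of any DMDP, and hence a BO policy, can be computed in time $\tilde O(m\sqrt n)$.*

*Proof.* Run Algorithm 1 with $k_1=\max\{k_0,\lceil n^{1/4}\rceil\}$. By Theorem 10, everything except line 4 takes time $\tilde O(m\sqrt n)$. Consider a round, and let $t=\tilde O(n/k^2)$ be the number of boundary states.

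First find the states that can stay, in time $\tilde O(m)$. For each boundary state, a backward breadth-first search gives all the shortest lengths in Lemma 14. Dynamic programming on the acyclic graph of inner edges among the states that cannot stay gives the longest lengths. Together these take time $\tilde O(mt)$.

Next form a timed DMDP on the boundary states. Crossing edges keep their shaped rewards and have duration 1. Options 3 and 4 become edges of reward zero and duration $d$. Option 2 becomes a loop of reward zero and duration 1. By Lemma 14, the restriction of $Z$ satisfies the optimality equations of this timed DMDP. It has $O(t^2)+\tilde O(m/k^2)$ edges, so Lemma 9 solves it in time $\tilde O(t^2k^2+m)$.

Store the $t$ resulting values and the number zero. Every other state has only options 2–4. These are $O(t+1)$ implicit values with exponents at most $n$. By Lemma 8, their maxima can be found in total time $\tilde O(n(t+1))$.

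Line 4 thus respects the limits of Theorem 10. It takes time
$$\tilde O\big(m+mt+t^2k^2\big)=\tilde O\Big(m+\frac{mn}{k^2}\Big),$$
which is $\tilde O(m\sqrt n)$ because $k\ge n^{1/4}$. ∎

## 6 Summary and Discussion

We showed that high-order ties in a DMDP are locally exact. As a result, the precision demanded by the Blackwell criterion can be confined to a small set of edges. This gives BO policies in $\tilde O(m\sqrt n)$ bit operations for every DMDP. It also gives near-linear time for verification, for policy improvement, and for planning when the gain-optimal cycles are disjoint.

We have not obtained near-linear time for planning in all DMDPs. The bottleneck is at order $k\approx n^{1/4}$, where about $\sqrt n$ boundary states carry values of about $\sqrt n$ bits. By Theorem 10, it would suffice to implement line 4 in near-linear time. That is a discounted problem in which almost all rewards are zero.

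Our bounds depend polynomially on the bit-size of the rewards, so they are not strongly polynomial, unlike those of [19]. We have not optimised the hidden factors or implemented the algorithms. Finally, Lemma 5 relies on deterministic transitions, and we do not know of a useful counterpart for stochastic MDPs.

## A Solving Timed DMDPs

We prove Lemma 9 using the following theorem of [5]. Given a digraph with $M$ edges, a source, and integer weights of $O(b)$ bits, a Las Vegas algorithm returns a shortest-path tree or a negative cycle in expected time $M\cdot\mathrm{poly}(b,\log M)$. Negating the weights gives longest paths or a positive cycle.

### A.1 Cycle ratios

The *ratio* of a cycle is its total weight divided by its total duration. We need a scaling procedure whose time is linear in the length of the weights.

**Lemma 16.** *Consider a graph with at most $n$ states, $M\le B^{O(1)}$ edges and at least one cycle. Suppose it has integer durations in $[1,n]$ and integer weights $|w_e|\le2^s$, where $1\le s\le B^{O(1)}$. In time $\tilde O(Ms)$ we can compute the ceiling $\lambda$ of the maximum ratio, and integers $0\le\phi(u)\le n(n+1)2^{s+1}$ such that*
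$$w_e-\lambda\tau_e+\phi(v)-\phi(u)\le0\quad\text{for every edge }e=(u,v).$$

*Proof.* Start with zero weights, $\lambda=0$ and $\phi=0$. Solve the problem successively for the weights $\lfloor w_e/2^i\rfloor$, $i=s,\dots,0$. Maintain the reduced weights $\bar w_e\le0$, which are the left-hand sides of the inequality.

Each stage doubles the weights and adds a digit $d_e$. The digit lies in $\{-1,0,1\}$ at the first stage, and in $\{0,1\}$ afterwards. Since $\tau_e\ge1$, the new ceiling is $2\lambda+\sigma$ for some $\sigma\in\{-1,0,1\}$. It is given by the least such $\sigma$ for which the weights $2\bar w_e+d_e-\sigma\tau_e$ admit no positive cycle.

These weights are at most $n+1$. Let $\psi(u)\in[0,n(n+1)]$ be the greatest weight of a path from $u$, allowing the empty path. Replace $\phi$ by $2\phi+\psi$. The new reduced weights are $2\bar w_e+d_e-\sigma\tau_e+\psi(v)-\psi(u)\le0$.

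An edge with $\bar w_e<-(n+1)^2$ lies on no simple path or cycle of non-negative weight in these tests. Its next reduced weight is at most $2\bar w_e+(n+1)^2<\bar w_e$. It can therefore be discarded permanently. So each stage makes at most three calls to [5], on weights of $O(b)$ bits. We assemble $\lambda$ and $\phi$ from their increments at the end, in time $\tilde O(s)$ each. ∎

### A.2 One refinement step

Suppose the optimal value satisfies $\|x\|_\infty\le1$, and the rewards are known to within $\delta^3$. We compute $x$ to within $\sqrt\delta$ in time $\tilde O(Mh)$.

Round the rewards to multiples of $\delta^3$. This changes $x$ by $O(\delta^2)$, so now $\|x\|_\infty\le2$. All rewards are at most 4. Edges with reward below $-4$ are not optimal, and we discard them.

Summing $c_e\le x(u)-\hat\gamma^{\tau_e}x(v)$ around a cycle shows that every ratio is at most $2\delta$. Lemma 16, applied in units of $\delta^3$, gives $\phi$ with $\|\phi\|_\infty\le16n^2$ and $c_e+\phi(v)-\phi(u)\le2n\delta$. Put
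$$c'_e=c_e+\hat\gamma^{\tau_e}\phi(v)-\phi(u),\qquad x'=x-\phi .$$
Then $x'$ is the optimal value for the rewards $c'$. Moreover,
$$c'_e\le18n^3\delta,\qquad |c'_e|=O(n^2),\qquad\|x'\|_\infty\le18n^2 .$$

On a cycle of an optimal policy,
$$\sum_e c'_e=\sum_{e=(u,v)}(1-\hat\gamma^{\tau_e})x'(v)\ge-18n^4\delta .$$
So each edge of such a cycle has $c'_e\ge-36n^4\delta$.

Let $\zeta=B^4\delta$, and let $F$ be the graph of edges with $c'_e\ge-\zeta$. It contains all cycles of optimal policies, and $|c'_e|\le\zeta$ on $F$. For each strongly connected component $D$ of $F$ that contains a cycle, compute its maximum ratio $\lambda_D$ by Lemma 16. Then compute
$$y(u)=\max_{D,\,P}\Big(\frac{\lambda_D}{\delta}+\sum_{e\in P}\min(c'_e,0)\Big),$$
where $P$ ranges over paths from $u$ to $D$. This is one run of Dijkstra's algorithm on numbers of $\tilde O(h)$ bits. Computing $c'$ and $\lambda_D$ to within $O(\delta^3)$ is sufficient for all the estimates here.

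We claim that $\|y-x'\|_\infty=O(B^6\delta)$. Let $C$ be a simple cycle of $F$ with duration $T\le n^2$. Its discounted reward over one turn is $c'(C)\pm n\zeta\delta T$, and $1-\hat\gamma^T=\delta T(1-O(\delta T))$. So following it forever has value $c'(C)/(\delta T)\pm O(n\zeta)$. Along a path $P$ of at most $2n$ edges, all discount weights are $1-O(n^2\delta)$. Following $P$ and then $C$ forever therefore has value
$$c'(P)+\frac{c'(C)}{\delta T}\pm O(B^6\delta).\tag{5}$$

Apply (5) to the path and cycle of an optimal policy. Since positive rewards are at most $\zeta$, this gives $x'(u)\le y(u)+O(B^6\delta)$.

Conversely, take a simple path attaining $y(u)$, and extend it inside $D$ to a cycle of ratio $\lambda_D$. The extension loses at most $n\zeta$. So (5) gives $x'(u)\ge y(u)-O(B^6\delta)$, proving the claim.

Since $\delta\le B^{-100}$, the vector $y+\phi$ is within $\sqrt\delta$ of the original $x$.

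### A.3 Proof of Lemma 9

After scaling by $\delta^{O(1)}$, we may assume $\|x\|_\infty\le1$. For $j$ a power of two, we define a procedure $\mathrm{Solve}(j)$ under this assumption. It reads the rewards to within $\delta^{j/2+3}/j$ and returns $x$ to within $\delta^{j/2}$. It begins by discarding edges with reward below $-4$, so its numbers have $\tilde O(jh)$ bits.

$\mathrm{Solve}(1)$ is the step in Section A.2. $\mathrm{Solve}(2j)$ first calls $\mathrm{Solve}(j)$ to obtain $x_1$. It then forms the rewards
$$\delta^{-j/2}\big(c_e+\hat\gamma^{\tau_e}x_1(v)-x_1(u)\big).$$
Their optimal value is $\delta^{-j/2}(x-x_1)$, which has norm at most 1. The input error contributes at most $\delta^{j/2+3}/(2j)$ to each of them. Using repeated squaring for $\hat\gamma^{\tau_e}$, we can therefore compute them to within $\delta^{j/2+3}/j$ in time $\tilde O(Mjh)$. A second call to $\mathrm{Solve}(j)$ on these rewards returns $x_2$. We output $x_1+\delta^{j/2}x_2$, which is within $\delta^j$ of $x$.

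The running time satisfies $T(1)=\tilde O(Mh)$ and $T(2j)=2T(j)+\tilde O(Mjh)$. Hence $T(j)=\tilde O(Mjh)$. Taking $j=O(h)$ proves the lemma. ∎
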